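\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\p}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Probability Matching Makes Lossy LZ78 Optimal\\ for Every Individual Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the lossy form of Lempel--Ziv incremental parsing (LZ78). At each step the encoder replaces the next stretch of the source by an unused dictionary word within distortion $D$, and the one-letter extensions of that word join the dictionary. Many words may qualify, and how to choose among them so as to attain the rate-distortion function has been an open problem. We show that probability matching solves it: draw a length at or slightly below that of the longest match, and then draw uniformly among the matches of that length. This rule attains the rate-distortion function almost surely for every stationary ergodic source on a finite alphabet. On every individual sequence of length $n$, its rate exceeds that of the best code of block length $m$, chosen in hindsight, by at most $O((m+\log\log n)/\sqrt{\log n})$ with high probability. The decoder is the ordinary LZ78 decoder. Greedy selection and uniform selection among all matches both fail.
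\end{abstract}

\section{Introduction}

A compressor that does not know its source must learn while it encodes. In lossless compression the incremental parsing algorithm of Ziv and Lempel \cite{ZL}, known as LZ78, does this with very little machinery. It cuts the data into phrases, each of which extends an earlier phrase by one letter. It estimates no model, and yet it attains the entropy rate of every stationary ergodic source.

For lossy compression, work on universal codes has followed two routes. The first searches over reproductions, or over codebooks, for the one with the shortest description. Such codes are optimal in great generality, but they rest on an explicit optimization. The second keeps the Lempel--Ziv mechanism and replaces exact matches by approximate ones. For incremental parsing this route goes back to Morita and Kobayashi \cite{MK}. It meets an obstacle that has no lossless counterpart. A good dictionary should follow the optimal reproduction distribution, which is neither the source distribution nor directly observed. The dictionary grows only out of the encoder's earlier choices, so poor early choices can perpetuate themselves.

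The only freedom the encoder has is to decide which of the matching words to use. Santhanam and Modha \cite{SM} single out this decision as the unresolved question of the subject. We ask: is there a simple selection rule, using no source statistics, under which lossy LZ78 attains the rate-distortion function of every stationary ergodic source?

Our answer borrows an idea from social learning, where self-perpetuating mistakes are known as herds. Arieli, Babichenko, and Mueller-Frank \cite{ABM} consider agents who take the empirical distribution of earlier actions as a prior and update it with a private signal. They prove that the actions converge to the truth, whatever the informative signal structure, if each agent \emph{samples} her action from her posterior. This decision rule is called probability matching. We treat the phrases as actions and the upcoming source letters as the signal.

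\paragraph{Prior} The prior is uniform over the unused words of the dictionary. The weight it gives to a prefix is an affine function of the number of earlier phrases with that prefix.

\paragraph{Posterior} The encoder conditions on the event that the word is within distortion $D$ of the source. It also conditions on the length of the word. The length is that of the longest match, reduced by a random amount that is usually zero but has a polynomial tail.

\paragraph{Selection} The phrase is sampled from the posterior. In particular, a closer match gets no preference over a barely acceptable one.

\medskip
Theorem \ref{th:erg} shows that this rule attains the rate-distortion function almost surely for every stationary ergodic source on a finite alphabet, with no mixing assumption. The rule needs no training data and no randomness shared with the decoder. Theorem \ref{th:ind} removes all assumptions on the source: on each individual sequence the rule competes with every block code, with an explicit bound on the excess rate. Theorem \ref{th:neg} shows that two simpler alternatives fail. Greedy rules can herd on a dictionary that hardly compresses at all, and sampling without conditioning on the length fails even for a constant source.

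Section \ref{sec:lit} reviews earlier work and Section \ref{sec:model} defines the parser. Section \ref{sec:main} states the positive results and Section \ref{sec:neg} the negative ones. Section \ref{sec:ext} gives extensions, Section \ref{sec:conc} discusses what remains open, and Section \ref{sec:proofs} contains the proofs.

\section{Related Literature}\label{sec:lit}

Early lossy versions of the Lempel--Ziv algorithms include those of Morita and Kobayashi \cite{MK} and Steinberg and Gutman \cite{SG}. \L uczak and Szpankowski \cite{LS} and Yang and Kieffer \cite{YK98} showed that several such schemes are suboptimal even for memoryless sources. Kontoyiannis \cite{Kon} obtained optimality for memoryless sources by giving the encoder and the decoder many fixed random databases.

The closest work is that of Modha \cite{Mod} and Santhanam and Modha \cite{SM}. Their Codelet Parsing algorithm uses the same dictionary as we do, and selects a match by minimizing a mutual information computed from empirical types. The optimality theorem stated in \cite{SM} concerns an idealized version of the algorithm, for a binary memoryless source with known statistics and Hamming distortion. In that special case the redundancy and running time stated there are better than ours. The authors suggest that their parser may be optimal for stationary ergodic sources too. We prove this property for a different rule. To our knowledge, no selection rule for this parser was previously known to be optimal even for all memoryless sources.

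The suggestion to choose among the matches at random is due to Zamir and Rose \cite{ZR96}; see the account in \cite{SM}. It led to their theory of natural type selection \cite{ZR01}, in which a random codebook is repeatedly redrawn from the type of a matching codeword. Elshafiy and Rose \cite{ER} treat Markov sources and review other extensions. These results concern regenerated codebooks and iterated limits in the word length and the number of rounds. We analyze a single tree that grows by one phrase at a time. The gold-washing algorithm of Zhang and Wei \cite{ZW} is another selection mechanism, for codewords of fixed length.

Universality as such is not new. Ornstein and Shields \cite{OS} attain the rate-distortion function almost surely for all ergodic sources. Yang and Kieffer \cite{YK96} treat ergodic sources and individual sequences by searching for the reproduction with the shortest Lempel--Ziv description. Merhav \cite{Mer} does so with a random codebook weighted by Lempel--Ziv length. These searches are exponential in the block length, although one can always apply them to very short blocks. Our contribution is to show that the incremental parser finds a good reproduction by itself.

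From \cite{ABM} we take the combination of an empirical prior with posterior sampling, and the view of the resulting process as an urn. The convergence theorem for two-color urns used there does not apply here, since our set of actions keeps growing and our signals are arbitrary. The occasional use of a shorter match is in the spirit of Peres, R\'acz, Sly, and Stuhl \cite{PRSS}, who show that rare deviations break information cascades. Our proof uses the classical representation of urns by exponential clocks, due to Athreya and Karlin \cite{AK} and to Rubin (see \cite{Dav}).

\section{The Model}\label{sec:model}

The source alphabet $A$ and the reproduction alphabet $B$ are finite, and $b=|B|\ge2$. The distortion measure is $d:A\times B\to[0,1]$. As usual, we assume that every $a\in A$ has a reproduction $f(a)\in B$ with $d(a,f(a))=0$. Any real-valued distortion measure takes this form after subtracting row minima and rescaling. We fix a distortion level $D\in(0,1]$. Logarithms are natural and code lengths are in nats.

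Given a source sequence $x=x_1x_2\cdots$, a word $v\in B^k$ \emph{matches at position} $i\ge0$ if
\[
\sum_{l=1}^k d(x_{i+l},v_l)\le Dk .
\]
If $v$ matches at $i$ and $u$ matches at $i+|v|$, then $vu$ matches at $i$.

\subsubsection*{The Parser}

At step $t$ the encoder has consumed $i_t$ source letters and holds a dictionary $T_t$. Initially $i_1=0$ and $T_1=B$. A \emph{leaf} is a word of $T_t$ that has not yet been used as a phrase. The encoder selects a leaf $y_t$ that matches at $i_t$, and sets
\[
i_{t+1}=i_t+|y_t|,\qquad T_{t+1}=T_t\cup\{y_tc:c\in B\}.
\]
Thus $|T_t|=bt$, and every infinite sequence over $B$ has exactly one prefix that is a leaf. Appending the letters $f(x_l)$ shows that a matching leaf always exists, and that every matching word of $T_t$ is a prefix of a matching leaf. A \emph{selection rule} specifies a probability distribution over the matching leaves, given the dictionary and the upcoming source letters.

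The phrases $y_1,y_2,\dots$ form the LZ78 parsing of their concatenation. The encoder describes $y_t$ as LZ78 does, by an earlier phrase and a letter, using $\lceil\log_2(bt)\rceil$ bits.

Let $c_n$ be the number of phrases completed within $x^n=x_1\cdots x_n$. The description of $x^n$ consists of $c_n$, the first $c_n$ phrases, and the letters $f(x_l)$ for the remaining positions. For each $n$ these descriptions are prefix-free, and the total distortion is always at most $Dn$. Let $L_n$ be the length of the description.

Every nonempty proper prefix of a leaf is an earlier phrase, so leaves have length at most $\sqrt{2i_t}+1$. This bounds both the encoder's lookahead and the number of remaining positions. The phrases are distinct, so at most $b\sqrt n$ of them are shorter than $\log n/(2\log b)$. Hence, under every rule,
\begin{equation}\label{eq:len}
c_n=O(n/\log n),\qquad L_n=c_n\log c_n+O(n/\log n).
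\end{equation}

\subsubsection*{The Probability Matching Rule}

Let $G_1,G_2,\dots$ be independent nonnegative integer random variables, independent of the source, with $\p(G_t\ge g)=(g+1)^{-3}$. Step $t$ of the \emph{probability matching rule} is as follows.
\begin{enumerate}
\item Find the length $K_t$ of the longest matching leaf.
\item Let $k$ be the smallest length of a matching leaf that satisfies $k\ge K_t-G_t$.
\item Draw $y_t$ uniformly from the matching leaves of length $k$.
\end{enumerate}
The rule takes a longest match with probability at least $7/8$, and gives up less than a quarter of a letter per phrase on average. Each step needs one traversal of the dictionary, so encoding $x^n$ takes $O(n^2/\log^2n)$ arithmetic operations.

To see the connection with \cite{ABM}, suppose that $r$ earlier phrases begin with $v\in T_t$. A uniformly drawn leaf then begins with $v$ with probability $(1+(b-1)r)/(1+(b-1)t)$. For $b=2$ and a one-letter word $v$, this is their DeGroot prior started from one action of each kind. Step 3 samples from this prior, conditioned on matching and on having length $k$.

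Let $P_t(v)$ be the conditional probability that $y_t=v$, given $x$ and the earlier phrases. Let $N_t(k)$ be the number of words of length $k$ in $T_t$, leaves or not, that match at $i_t$. A matching leaf $\ell$ takes part in the draw whenever $G_t=K_t-|\ell|$, and $\p(G_t=g)\ge(g+2)^{-4}$. Therefore
\begin{equation}\label{eq:pm}
P_t(\ell)\ \ge\ \frac{1}{(K_t+1)^4\,N_t(|\ell|)}\qquad\text{for every matching leaf }\ell .
\end{equation}
The worse the dictionary explains the data at some length, the more strongly each match of that length is reinforced. This inequality drives all our positive results.

\section{Compression under Probability Matching}\label{sec:main}

For a stationary ergodic source $X$, the rate-distortion function is
\[
R(D)=\lim_{m\to\infty}\frac1m\min\Big\{I(X^m;Y^m):\ \E\sum_{l=1}^m d(X_l,Y_l)\le Dm\Big\}.
\]

\begin{definition}
A selection rule is \emph{universal} if $L_n/n\to R(D)$ almost surely for every stationary ergodic source on $A$.
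\end{definition}

For an individual sequence, the benchmark is the best block code for that sequence.

\begin{definition}
Let $1\le m\le n$. Consider all lists $z^{(1)},\dots,z^{(\lfloor n/m\rfloor)}$ of words in $B^m$ such that $z^{(s)}$ matches at $(s-1)m$ for every $s$. The \emph{block rate} $R_m(x^n)$ is the minimum over such lists of $H(\pi)/m$, where $\pi$ is the empirical distribution of the list and $H$ denotes entropy.
\end{definition}

The competing code thus meets the distortion constraint on each block, is designed after seeing $x^n$, and is not charged for its codebook.

\subsection{Stationary Ergodic Sources}

\begin{theorem}\label{th:erg}
For all finite alphabets, every distortion measure as above, and every $D\in(0,1]$, the probability matching rule is universal.
\end{theorem}

Three points deserve comment. First, the class of sources is the same as for lossless LZ78. Second, the distortion constraint holds surely, phrase by phrase. Third, the encoder uses the source only to learn which leaves match. It computes no types or distributions, and the decoder need not know $d$ or $D$.

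\subsubsection*{Proof Outline of Theorem \ref{th:erg}}

The source coding theorem and the ergodic theorem show that the block rates of a typical realization are at most about $R(D)$ when $m$ is large. The upper bound then follows from Theorem \ref{th:ind} below. The lower bound is the sample converse of Kieffer \cite{Kie}.

\subsection{Individual Sequences}

We now let $x$ be any fixed sequence. Probabilities refer only to the encoder's own randomization.

\begin{theorem}\label{th:ind}
There is a constant $C$, depending only on $b$ and $D$, such that the probability matching rule has the following property. For every $x\in A^\infty$, every $n\ge16$, and every $1\le m\le n$, with probability at least $1-C(\log n)^{-3}$,
\begin{equation}\label{eq:main}
\frac{L_n}{n}\ \le\ R_m(x^n)+C\,\frac{m+\log\log n}{\sqrt{\log n}} .
\end{equation}
Moreover, for every $x$, almost surely
\begin{equation}\label{eq:as}
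\limsup_{n\to\infty}\frac{L_n}{n}\ \le\ \inf_m\,\limsup_{n\to\infty}R_m(x^n).
\end{equation}
\end{theorem}

The rule knows neither $m$ nor $n$. The theorem is a lossy counterpart of the individual-sequence optimality of LZ78 \cite{ZL}.

\subsubsection*{Proof Outline of Theorem \ref{th:ind}}

Each phrase costs about $\log n$. It therefore suffices to show that, at almost every step, the longest match covers a stretch on which the best block code also spends about $\log n$. Call the step \emph{short} otherwise.

The output of the block code supplies, from every position, a continuation all of whose prefixes match. We call it a \emph{guide}. At a given step, call a length \emph{rich} if the dictionary has nearly as many matches of that length as the block code's probability for the guide would yield in $n$ trials. At a short step, take the matching words of the last rich length and follow the guide from each of them to a leaf. All greater lengths have few matches, so by \eqref{eq:pm} these leaves are strongly reinforced. A leaf can be selected only once, which should limit the number of short steps.

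This reasoning works when the guides travel some distance before reaching a leaf. It gives nothing when they stop at once. To cover that case, we give every word an exponential budget, which it spends at the rate at which it is reinforced. There are many matching words at a rich length, and a small but predictable fraction of them are followed along the guide by a run of unusually small budgets. We charge the short step to these words alone. A leaf inside the run can absorb little charge because its budget is small. A leaf beyond the run can absorb little because it is reinforced so strongly.

\section{Compression under Other Selection Rules}\label{sec:neg}

Call a rule \emph{greedy} if it never selects a leaf when another matching leaf is at least as long and has strictly smaller total distortion. One example takes the longest match and breaks ties by distortion. Another minimizes a positively weighted sum of code length and distortion per letter. The \emph{unconditioned rule} draws uniformly from all matching leaves, whatever their length. Let $H_2$ denote the binary entropy function.

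\begin{theorem}\label{th:neg}
\textup{(i)} For every $\delta\in(0,1/2)$ there are a distortion measure and a level $D$ for which the fair coin source has $R(D)\le\delta\log2$, while every greedy rule has $\liminf_n L_n/n\ge\log2-H_2(\delta)$ almost surely.

\textup{(ii)} For the constant binary source, Hamming distortion, and any $D\in(0,1]$, the unconditioned rule has $\liminf_n L_n/n>0=R(D)$ almost surely.
\end{theorem}

For small $\delta$, part (i) says that greedy rules achieve almost no compression on a source that is almost completely compressible. This parallels the failure of best responses in \cite{ABM}. The choice that is best for the current phrase deprives later phrases of the words they need.

\subsubsection*{Proof Outline of Theorem \ref{th:neg}}

For (i), we add a reproduction letter that is a good substitute for both source letters but the best substitute for neither. A greedy rule never uses it. For (ii), the dictionary is a continuous-time branching process. Its size grows exponentially while its depth grows linearly, so the $t$th phrase has length only $O(\log t)$.

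\section{Extensions}\label{sec:ext}

\subsubsection*{General Alphabets and Several Constraints}

The proof of Theorem \ref{th:ind} does not use the finiteness of $A$. It therefore covers, for example, real-valued data with a finite reproduction alphabet, provided $d$ is normalized as above. Including the time index in the source letter also allows the distortion measure to change over time.

One may also impose finitely many distortion measures with values in $[0,1]$, at positive levels, provided they share the function $f$. A word then matches if it meets every constraint. The proof is unchanged, with the smallest level in place of $D$ in the construction of the guides.

\subsubsection*{General Length Distributions}

The law of $G_t$ enters the proof only through \eqref{eq:pm} and one application of Chebyshev's inequality. The exponent $4$ in \eqref{eq:pm} affects only constants. Theorems \ref{th:erg} and \ref{th:ind} therefore hold for any law with finite variance such that $\p(G_t=g)\ge(g+2)^{-s}$ for some $s$ and all $g\ge0$. The constant $C$ then also depends on this law.

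\section{Concluding Remarks}\label{sec:conc}

Sampling from the posterior keeps alternatives in use long enough for the data to select among them. In social learning this prevents wrong herds. In lossy compression it lets the LZ78 dictionary match the performance of the best block code without ever estimating that code.

Several questions remain. We do not know whether a uniformly chosen longest match, that is, $G_t\equiv0$, is already universal. Our results do not decide the optimality of the particular rule of \cite{Mod,SM}. We do not claim that the rate in \eqref{eq:main} is sharp, and for memoryless sources one may hope for order $\log\log n/\log n$. Finally, the encoder takes nearly quadratic time, and it would be useful to sample the phrase without traversing the whole dictionary.

\section{Proofs}\label{sec:proofs}

We prove Theorem \ref{th:ind} first, by means of three lemmas. Fix $x$, $n$, and $m$. Implicit constants depend only on $b$ and $D$. Put
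\[
\mu=m+\log\log n,\qquad \varepsilon=\frac{\mu}{\sqrt{\log n}} .
\]
By enlarging $C$ we may assume that $n$ is large. Since $L_n=O(n)$ by \eqref{eq:len}, we may also assume that $\varepsilon\le1/2$. Note that $\log(1/\varepsilon)\le\log\log n$.

Choose a list $z^{(1)},\dots,z^{(\lfloor n/m\rfloor)}$ that attains $R_m(x^n)$, and let $\pi$ be its empirical distribution. For larger $s$, let $z^{(s)}$ be the image under $f$ of the $s$th block of $x$. Let $z\in B^\infty$ be the concatenation of all these blocks. Define
\[
\tilde\pi=(1-\varepsilon)\pi+\varepsilon b^{-m},\qquad
\rho(i)=\varepsilon i+\sum_{1\le s\le i/m}\log\frac1{\tilde\pi(z^{(s)})},
\]
and write $\rho(i,i')=\rho(i')-\rho(i)$. Thus $\rho(i)$ is the block code's expenditure up to position $i$, plus a surcharge of $\varepsilon$ per letter. Since $-\log(1-\varepsilon)\le2\varepsilon$ and $\tilde\pi\ge\varepsilon b^{-m}$,
\begin{equation}\label{eq:rho}
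\rho(n)\le nR_m(x^n)+3\varepsilon n,\qquad \varepsilon\le\rho(i,i+1)=O(\mu).
\end{equation}
Let $\Gamma=(m/\varepsilon)\,b^{m/D+2m}$, and let $B^*$ be the set of finite words, including the empty word.

\begin{lemma}\label{lem:guide}
There are sequences $w^i\in B^\infty$, $i\ge0$, called guides, and a function $\omega:B^*\to(0,\infty)$ with the following properties.
\begin{enumerate}
\item[(a)] Every prefix of $w^i$ matches at $i$.
\item[(b)] Every prefix $u$ of $w^i$ satisfies $e^{-\rho(i,i+|u|)}\le\omega(u)$.
\item[(c)] For every integer $h\ge0$, $\sum_{|u|\ge h}\omega(u)\le(2\Gamma/\varepsilon)\,e^{-\varepsilon h}$.
\end{enumerate}
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:guide}}]
The interval $[m/D,\,m/D+m)$ contains exactly $m$ integers. Let $r$ be the one for which $m$ divides $i+r$. Set $w^i_l=f(x_{i+l})$ for $l\le r$, and $w^i_l=z_{i+l}$ for $l>r$.

A prefix of length $h\le r$ has zero distortion. A longer prefix continues with complete blocks of $z$ and at most one incomplete block. Its distortion is at most $D(h-r)+m\le Dh$. This proves (a).

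Define a random sequence in $B^\infty$ as follows. Draw $r$ uniformly from the $m$ integers above, then draw $r$ independent uniform letters, and then draw independent blocks from $\tilde\pi$. Let $Q(u)$ be the probability that this sequence begins with $u$, and put
\[
\omega(u)=\Gamma\,Q(u)\,e^{-\varepsilon|u|}.
\]
Since $Q$ sums to one over the words of each length and $1-e^{-\varepsilon}\ge\varepsilon/2$, we get (c).

Let $u$ be the prefix of $w^i$ of length $h$. The correct value of $r$ and the correct initial letters are drawn with probability at least $m^{-1}b^{-m/D-m}$. The complete blocks of $z$ within $u$ end at positions in $(i,i+h]$, so together they have probability at least $e^{-\rho(i,i+h)+\varepsilon h}$. An incomplete last block has probability at least $\varepsilon b^{-m}$. Hence $Q(u)\ge\Gamma^{-1}e^{-\rho(i,i+h)+\varepsilon h}$, which is (b).
\end{proof}

The guides and $\omega$ are deterministic and serve only in the analysis. We now fix the remaining parameters:
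\[
\eta=\Big(1+\frac{\log n}{\varepsilon}\Big)^{-4},\qquad
\kappa=\frac{2\Gamma}{\varepsilon\eta},\qquad
\alpha=\frac1{\kappa(\log n)^5},\qquad
j=\Big\lceil\frac1\varepsilon\log\frac1\alpha\Big\rceil,
\]
\[
q=1-e^{-\alpha},\qquad p=q^j,\qquad
\theta=\frac{80\log n}{p},\qquad \Delta=\log\frac\theta\alpha .
\]
We have $\log(1/\alpha)=O(\mu)$, $j=O(\mu/\varepsilon)$, and $q\ge\alpha/2$. Therefore
\begin{equation}\label{eq:Delta}
0\le\Delta=O(\mu^2/\varepsilon)=O(\varepsilon\log n).
\end{equation}
Lemma \ref{lem:guide}(c) gives
\begin{equation}\label{eq:sums}
\sum_{u\in B^*}\omega(u)\le\kappa\eta,\qquad \sum_{|u|\ge j}\omega(u)\le\alpha\kappa\eta .
\end{equation}

Next we realize the sequence of phrases by exponential clocks. Let $\xi_v$, indexed by the nonempty words, be independent exponential variables of mean one. A word $v$ receives the budget $\xi_v$ when it enters the dictionary. At step $t$, each leaf $\ell$ spends its remaining budget at speed $P_t(\ell)$. The step ends after the time $\tau_t$ at which some budget first runs out, and $y_t$ is the leaf that owns it. This construction has three properties.

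\begin{enumerate}
\item[(C1)] Given $(y_s,\tau_s)_{s<t}$, the phrase $y_t$ has law $P_t$ and $\tau_t$ is exponential with mean one. Indeed, by induction and memorylessness, the remaining budgets of the leaves are conditionally independent exponentials of mean one. In particular, the sequence of phrases has the correct law.
\item[(C2)] For every word $v$, $\sum_t\tau_tP_t(v)\le\xi_v$.
\item[(C3)] A budget is not consulted before its word enters the dictionary. Hence whether and when $v$ enters, and the history up to its entry, do not depend on $(\xi_{vu})_{u\in B^*}$. Also, let $\mathcal F_t$ be generated by $T_t$ and $(\xi_v)_{v\in T_t}$. Then $i_t$, $P_t$, and $\tau_t$ are $\mathcal F_t$-measurable, and given $\mathcal F_t$ the variables $\xi_v$ with $v\notin T_t$ are independent exponentials of mean one.
\end{enumerate}

Call a nonempty word $v$ \emph{fast at $i$} if $\xi_{vu}\le\alpha$ for each of the $j$ prefixes $u$ of $w^{i+|v|}$ of lengths $0,\dots,j-1$. This event has probability $p$.

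\begin{lemma}\label{lem:fast}
There is an event $\Omega$ with $\p(\Omega^c)\le bn^{-7}$ on which the following holds. Whenever $i_t<n$ and $N_t(k)\ge\theta$, at least $pN_t(k)/2$ of the words counted by $N_t(k)$ are fast at $i_t$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:fast}}]
Fix $0\le i<n$ and $1\le k\le n$. List the words of length $k$ that match at $i$ in their order of entry into the dictionary, as $V_1,V_2,\dots$, breaking ties alphabetically. Let $I_r$ indicate that $V_r$ is fast at $i$. After the list ends, let the $I_r$ be fresh independent Bernoulli variables of mean $p$.

Let $v_1,\dots,v_r$ be distinct words of length $k$. By (C3), the event $\{V_1=v_1,\dots,V_r=v_r\}$ does not depend on the budgets of $v_r$ and its extensions. The same is true of the events that $v_1,\dots,v_{r-1}$ are fast, since distinct words of equal length have no common extension. The event that $v_r$ is fast depends only on those budgets. It follows that $\p(I_r=1\mid I_1,\dots,I_{r-1})=p$, so the $I_r$ are independent. For $r\ge\theta$, the Chernoff bound gives
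\[
\p(I_1+\dots+I_r<pr/2)\le e^{-pr/8}\le n^{-10}.
\]
Let $\Omega$ be the event that this deviation occurs for no $i$, no $k$, and no $r\in[\theta,bn]$. A union bound gives $\p(\Omega^c)\le bn^{-7}$.

If $i_t<n$, then $t\le n$, so $T_t$ has at most $bn$ words, all of length at most $n$. The words counted by $N_t(k)$ form an initial segment of the list for $(i_t,k)$. The claim follows.
\end{proof}

Call step $t$ \emph{short} if $i_t<n$ and $\rho(i_t,i_t+K_t)<\log n-\Delta$.

\begin{lemma}\label{lem:short}
The expected number of short steps is $O(n/(\log n)^5)$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:short}}]
At a short step $\varepsilon K_t<\log n$, so \eqref{eq:pm} gives
\begin{equation}\label{eq:haz}
P_t(\ell)\ge\frac{\eta}{N_t(|\ell|)}\qquad\text{for every matching leaf }\ell.
\end{equation}
Call a length $k\ge1$ \emph{rich} at step $t$ if
\[
N_t(k)\ \ge\ \alpha n\,e^{-\rho(i_t,i_t+k)} .
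\]
Let $\mathcal S_0$ be the set of short steps with no rich length, and $\mathcal S_1$ the set of the other short steps. Both are subsets of $\{1,\dots,n\}$. Membership of $t$ in either set is determined by $y_1,\dots,y_{t-1}$.

\medskip\noindent\emph{Steps with no rich length.}
Let $t\in\mathcal S_0$, and let $\ell$ be the leaf that is a prefix of $w^{i_t}$. It matches by Lemma \ref{lem:guide}(a). Its length is not rich, so $N_t(|\ell|)\le\alpha n\,\omega(\ell)$ by Lemma \ref{lem:guide}(b). With \eqref{eq:haz}, this shows that for every $t$,
\[
\one\{t\in\mathcal S_0\}\le\frac{\alpha n}{\eta}\sum_u\omega(u)P_t(u).
\]
A word is selected at most once, so $\E\sum_tP_t(u)\le1$. By \eqref{eq:sums},
\begin{equation}\label{eq:S0}
\E|\mathcal S_0|\le\alpha\kappa n=\frac{n}{(\log n)^5}.
\end{equation}

\medskip\noindent\emph{Steps with a rich length.}
Let $t\in\mathcal S_1$ and write $i=i_t$. Every matching word of $T_t$ is a prefix of a matching leaf, so every rich length is at most $K_t$. Let $k$ be the largest rich length, and let $W_t$ be the set of words counted by $N_t(k)$. Since the step is short,
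\begin{equation}\label{eq:many}
|W_t|\ge\alpha n\,e^{-\rho(i,i+K_t)}>\alpha e^{\Delta}=\theta .
\end{equation}
Moreover, for every $h\ge0$,
\begin{equation}\label{eq:decay}
N_t(k+h)\le|W_t|\,e^{-\rho(i+k,\,i+k+h)} .
\end{equation}
For $h=0$ this is an equality. For $h\ge1$ it holds because $k$ is rich and $k+h$ is not.

For each $v\in W_t$ there is a unique prefix $u=u_t(v)$ of $w^{i+k}$, possibly empty, such that $vu$ is a leaf. This leaf matches at $i$ by Lemma \ref{lem:guide}(a). Combining \eqref{eq:haz}, \eqref{eq:decay}, and Lemma \ref{lem:guide}(b), we obtain
\begin{equation}\label{eq:charge}
\frac1{|W_t|}\le\frac1\eta\,\omega(u)\,P_t(vu)\qquad\text{for }v\in W_t\text{ and }u=u_t(v).
\end{equation}

We now charge these steps to the fast words. Define
\[
Z=\frac2p\sum_{t\in\mathcal S_1}\frac{\tau_t}{|W_t|}\sum_{v\in W_t}\one\{v\text{ is fast at }i_t\}.
\]
By \eqref{eq:many} and Lemma \ref{lem:fast}, $\sum_{t\in\mathcal S_1}\tau_t\le Z$ on $\Omega$. Property (C1) and the Cauchy--Schwarz inequality give, for large $n$,
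\begin{equation}\label{eq:S1}
\E|\mathcal S_1|=\E\sum_{t\in\mathcal S_1}\tau_t\le\E Z+n\sqrt{2\,\p(\Omega^c)}\le\E Z+1 .
\end{equation}

To bound $\E Z$, write $u^l$ for the prefix of $u$ of length $l$. For a nonempty word $v$ and any $u\in B^*$, put
\[
\chi(v,u)=q^{\max(j-1-|u|,\,0)}\prod_{l=0}^{\min(|u|,\,j-1)}\one\{\xi_{vu^l}\le\alpha\}.
\]
Let $t\in\mathcal S_1$, $v\in W_t$, and $u=u_t(v)$. Along the guide, the words from $v$ to $vu$ belong to $T_t$, and the later ones do not. By (C3), the conditional probability given $\mathcal F_t$ that $v$ is fast at $i_t$ equals $\chi(v,u)$. The event $\{t\in\mathcal S_1\}$, the set $W_t$, and the time $\tau_t$ are $\mathcal F_t$-measurable. We condition the $t$th term of $Z$ on $\mathcal F_t$, apply \eqref{eq:charge}, and then sum over $t$ using (C2):
\begin{align*}
\E Z&=\frac2p\,\E\sum_{t\in\mathcal S_1}\frac{\tau_t}{|W_t|}\sum_{v\in W_t}\chi(v,u_t(v))\\
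&\le\frac2{p\eta}\,\E\sum_{v\in T_n}\sum_{u\in B^*}\omega(u)\,\chi(v,u)\sum_{t}\tau_tP_t(vu)\\
&\le\frac2{p\eta}\sum_{|v|\ge1}\sum_{u\in B^*}\omega(u)\,\E\big[\one\{v\in T_n\}\,\chi(v,u)\,\xi_{vu}\big].
\end{align*}
By (C3), the event $\{v\in T_n\}$ is independent of $\chi(v,u)\xi_{vu}$. For all $v$ and $u$ we have $\E\chi(v,u)=p$. If $|u|<j$, then $\chi(v,u)\ne0$ forces $\xi_{vu}\le\alpha$, so $\E[\chi(v,u)\xi_{vu}]\le\alpha p$. If $|u|\ge j$, then $\xi_{vu}$ is independent of $\chi(v,u)$, so $\E[\chi(v,u)\xi_{vu}]=p$. Finally, $\sum_v\p(v\in T_n)=bn$. By \eqref{eq:sums},
\[
\E Z\le\frac{2bn}{\eta}\Big(\alpha\sum_{|u|<j}\omega(u)+\sum_{|u|\ge j}\omega(u)\Big)\le4b\,\alpha\kappa n=\frac{4bn}{(\log n)^5}.
\]
Together with \eqref{eq:S0} and \eqref{eq:S1}, this proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:ind}}]
Lemma \ref{lem:short} concerns only the law of the phrases, so we may return to the original construction with the variables $G_t$. By \eqref{eq:len}, there is a deterministic integer $M$ of order $n/\log n$ with $c_n\le M$.

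By Lemma \ref{lem:short} and Markov's inequality, the probability of more than $n/(\log n)^2$ short steps is $O((\log n)^{-3})$. The $G_t$ have mean less than $1/4$ and finite variance, so Chebyshev's inequality gives $\p(\sum_{t\le M}G_t>M)=O(1/M)$. Suppose that neither of these events occurs.

Let $t\le c_n$, so that $i_t<n$. Since $|y_t|\ge K_t-G_t$, \eqref{eq:rho} gives
\[
\rho(i_t,i_t+K_t)\le\rho(i_t,i_{t+1})+O(\mu)\,G_t .
\]
By the definition of a short step,
\[
\log n\le\rho(i_t,i_{t+1})+O(\mu)\,G_t+\Delta+\one\{t\text{ is short}\}\log n .
\]
Summing over $t\le c_n$ and using \eqref{eq:rho} and \eqref{eq:Delta}, we get
\[
c_n\log n\le\rho(n)+O(\mu M)+M\Delta+\frac n{\log n}\le nR_m(x^n)+O(\varepsilon n).
\]
Now \eqref{eq:main} follows from \eqref{eq:len} and $c_n\le n$.

For \eqref{eq:as}, fix $m$ and let $n_s=\lceil e^{\sqrt s}\rceil$. Since $\sum_s(\log n_s)^{-3}<\infty$, the Borel--Cantelli lemma shows that almost surely \eqref{eq:main} holds at $n=n_s$ for all large $s$. By \eqref{eq:len}, $L_n$ differs by $o(n)$ from the nondecreasing sequence $c_n\log c_n$. Since $n_{s+1}/n_s\to1$, we conclude that $\limsup_nL_n/n\le\limsup_nR_m(x^n)$ almost surely. Intersecting over all $m$ completes the proof.
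\end{proof}

For Theorem \ref{th:erg} we use two published results on stationary ergodic sources with finite alphabets.

\emph{Source coding theorem} \cite[Chapter 7]{Ber}. For all $D',\delta'>0$ there are a block length $m_0$ and a codebook of at most $e^{m_0(R(D')+\delta')}$ words in $B^{m_0}$ whose expected distortion per letter is at most $D'+\delta'$. The function $R$ is convex, and hence continuous on $(0,\infty)$.

\emph{Sample converse} \cite{Kie}. Suppose that for each $n$ a prefix-free code reproduces every $x^n$ with total distortion at most $Dn$, using a description of length $\Lambda_n(x^n)$. Then $\liminf_n\Lambda_n(X^n)/n\ge R(D)$ almost surely.

\begin{proof}[\textbf{Proof of Theorem \ref{th:erg}}]
Let $\Lambda_n(x^n)$ be the length of the shortest description, in the format of Section \ref{sec:model}, that decodes to a word within distortion $Dn$ of $x^n$. This defines a deterministic prefix-free code, and $L_n\ge\Lambda_n(X^n)$. The sample converse gives $\liminf_nL_n/n\ge R(D)$ almost surely.

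By \eqref{eq:as} and Fubini's theorem, it remains to show that almost surely
\begin{equation}\label{eq:goal}
\inf_m\limsup_nR_m(X^n)\le R(D).
\end{equation}
Fix $\delta\in(0,1)$. Apply the source coding theorem at a level slightly below $D$. It gives a codebook of at most $e^{m_0(R(D)+\delta)}$ words such that $\E g(X^{m_0})<Dm_0$, where $g$ is the total distortion to the nearest codeword.

For large $m$ and each $r\in\{0,\dots,m_0-1\}$, cut $X^m$ into $r$ initial letters, as many blocks of length $m_0$ as fit, and a remainder. Reproduce the blocks by their nearest codewords and the other letters by $f$. The distortions of these $m_0$ reproductions add up to
\[
\sum_{i=0}^{m-m_0}g(X_{i+1}\cdots X_{i+m_0}).
\]
By the ergodic theorem, this sum is less than $Dm_0m$ with probability tending to one. In that case one of the reproductions has distortion at most $Dm$. All of them lie in a fixed set $\mathcal C\subseteq B^m$ of size at most $m_0b^{2m_0}e^{m(R(D)+\delta)}$. We can therefore fix $m$ such that $2|\mathcal C|\le e^{m(R(D)+2\delta)}$ and such that $X^m$ has no match in $\mathcal C$ with probability at most $\delta^2$.

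Let $\phi_n$ be the fraction of the first $\lfloor n/m\rfloor$ source blocks that have no match in $\mathcal C$. Reproduce these blocks by $f$ and the others from $\mathcal C$. The resulting list has entropy at most $\log2+\log|\mathcal C|+\phi_nm\log b$, so
\[
R_m(X^n)\le R(D)+2\delta+\phi_n\log b .
\]
By Birkhoff's theorem for the $m$th power of the shift, $\phi_n$ converges almost surely to a possibly random limit of mean at most $\delta^2$. This limit exceeds $\delta$ with probability at most $\delta$. Hence, with probability at least $1-\delta$, the left side of \eqref{eq:goal} is at most $R(D)+\delta(2+\log b)$. Letting $\delta\to0$ proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:neg}}]
(i) Let $A=\{0,1\}$ and $B=\{0,1,*\}$. Put $d(a,a)=0$, $d(a,1-a)=1$, $d(a,*)=\delta$, and $D=\delta(1-\delta)$. Consider the channel that outputs its input with probability $\delta$, and $*$ otherwise. It has expected distortion $D$ and mutual information $\delta\log2$. Hence $R(D)\le\delta\log2$.

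We claim that no phrase of a greedy rule contains $*$. If no earlier phrase does, then every leaf containing $*$ has the form $v*$, where $v$ is empty or an earlier phrase. Continuing $v$ by the actual source letters leads to a leaf that is at least as long as $v*$ and whose distortion is smaller by $\delta$. That leaf matches whenever $v*$ does. So $v*$ is not selected, and the claim follows by induction.

The reproduction of $X^n$ is therefore a binary word within Hamming distance $\delta n$ of $X^n$. At most $e^{\lambda n}$ descriptions have length at most $\lambda n$, and a Hamming ball of radius $\delta n$ has at most $e^{nH_2(\delta)}$ elements. Hence
\[
\p(L_n\le\lambda n)\le e^{n(\lambda+H_2(\delta)-\log2)} .
\]
This is summable for every $\lambda<\log2-H_2(\delta)$, and the Borel--Cantelli lemma proves (i).

(ii) We use the standard branching process argument for the height of a random tree; compare \cite{Dev}. Let $x=000\cdots$. A word $v$ matches, at any position, exactly when it has at most $D|v|$ ones. Give each matching word an independent exponential clock of mean one, which starts when the word enters the dictionary, and select the word when its clock rings. By memorylessness, the words are selected in the order prescribed by the unconditioned rule. A word of length $k$ whose prefixes all match is selected at a time distributed as a sum $S_k$ of $k$ independent exponentials. Other words are never selected.

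Let $r=\lceil1/D\rceil$. There are $2^{\lfloor k/r\rfloor}$ words of length $k$ that have ones only at multiples of $r$, and all their prefixes match. The Chernoff bound gives $\p(S_k>2k)\le(2/e)^k$. By Markov's inequality, at least half of these words are selected by time $2k$, except with probability at most $2(2/e)^k$.

On the other hand, the probability that some word of length $20k$ is selected by time $2k$ is at most
\[
2^{20k}\,\p(S_{20k}\le2k)\le2^{20k}\,\frac{(2k)^{20k}}{(20k)!}\le(e/5)^{20k}.
\]
A longer word can be selected only after its prefix of length $20k$. Both bounds are summable. Thus almost surely, for all large $k$, the first $2^{\lfloor k/r\rfloor-1}$ phrases are shorter than $20k$.

It follows that $|y_t|\le C'\log t$ for all large $t$, where $C'$ depends only on $D$. Hence $n\le\sum_{t\le c_n+1}|y_t|\le2C'c_n\log c_n$ for all large $n$. By \eqref{eq:len}, $\liminf_nL_n/n\ge1/(2C')>0$.
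\end{proof}

\begin{thebibliography}{99}

\bibitem{ABM} I. Arieli, Y. Babichenko, and M. Mueller-Frank. Sequential naive learning. arXiv:2101.02897, 2021.

\bibitem{AK} K. B. Athreya and S. Karlin. Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. \emph{Ann. Math. Statist.}, 39, 1968.

\bibitem{Ber} T. Berger. \emph{Rate Distortion Theory}. Prentice-Hall, 1971.

\bibitem{Dav} B. Davis. Reinforced random walk. \emph{Probab. Theory Related Fields}, 84, 1990.

\bibitem{Dev} L. Devroye. A note on the height of binary search trees. \emph{J. ACM}, 33, 1986.

\bibitem{ER} A. Elshafiy and K. Rose. Asymptotically optimal stochastic lossy coding of Markov sources. arXiv:2211.04535, 2022.

\bibitem{Kie} J. C. Kieffer. Sample converses in source coding theory. \emph{IEEE Trans. Inform. Theory}, 37, 1991.

\bibitem{Kon} I. Kontoyiannis. An implementable lossy version of the Lempel--Ziv algorithm, Part I: Optimality for memoryless sources. \emph{IEEE Trans. Inform. Theory}, 45, 1999.

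\bibitem{LS} T. \L uczak and W. Szpankowski. A suboptimal lossy data compression based on approximate pattern matching. \emph{IEEE Trans. Inform. Theory}, 43, 1997.

\bibitem{Mer} N. Merhav. A universal random coding ensemble for sample-wise lossy compression. arXiv:2212.12208.

\bibitem{Mod} D. S. Modha. Codelet parsing: Quadratic-time, sequential, adaptive algorithms for lossy compression. In \emph{Proc. Data Compression Conference}, 2003.

\bibitem{MK} H. Morita and K. Kobayashi. An extension of LZW coding algorithm to source coding subject to a fidelity criterion. In \emph{Proc. 4th Joint Swedish--Soviet International Workshop on Information Theory}, 1989.

\bibitem{OS} D. S. Ornstein and P. C. Shields. Universal almost sure data compression. \emph{Ann. Probab.}, 18, 1990.

\bibitem{PRSS} Y. Peres, M. Z. R\'acz, A. Sly, and I. Stuhl. How fragile are information cascades? \emph{Ann. Appl. Probab.}, 30, 2020.

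\bibitem{SM} N. Santhanam and D. Modha. Optimal Lempel--Ziv based lossy compression for memoryless data: How to make the right mistakes. arXiv:1210.4700, 2012.

\bibitem{SG} Y. Steinberg and M. Gutman. An algorithm for source coding subject to a fidelity criterion, based on string matching. \emph{IEEE Trans. Inform. Theory}, 39, 1993.

\bibitem{YK96} E.-H. Yang and J. C. Kieffer. Simple universal lossy data compression schemes derived from the Lempel--Ziv algorithm. \emph{IEEE Trans. Inform. Theory}, 42, 1996.

\bibitem{YK98} E.-H. Yang and J. C. Kieffer. On the performance of data compression algorithms based upon string matching. \emph{IEEE Trans. Inform. Theory}, 44, 1998.

\bibitem{ZR96} R. Zamir and K. Rose. Towards lossy Lempel--Ziv: Natural type selection. In \emph{Proc. Information Theory Workshop}, Haifa, 1996.

\bibitem{ZR01} R. Zamir and K. Rose. Natural type selection in adaptive lossy compression. \emph{IEEE Trans. Inform. Theory}, 47, 2001.

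\bibitem{ZW} Z. Zhang and V. K. Wei. An on-line universal lossy data compression algorithm via continuous codebook refinement, Part I: Basic results. \emph{IEEE Trans. Inform. Theory}, 42, 1996.

\bibitem{ZL} J. Ziv and A. Lempel. Compression of individual sequences via variable-rate coding. \emph{IEEE Trans. Inform. Theory}, 24, 1978.

\end{thebibliography}

\end{document}
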